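\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cay}{\mathcal{C}}
\newcommand{\Rat}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Qs}{Q^{\mathrm{s}}}
\newcommand{\Qm}{Q^{\mathrm{m}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

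\title{Cayley access with arbitrary poles: the full rational class,\\ and logarithmic query cost under multiplexing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the block encoding of $f(A)$, for a Hermitian $A$, from queries to Cayley transforms of $A$. Del Corso showed that one ancilla and $n=2d$ queries reach the rational functions bounded by one on $\R$ whose poles form a single conjugate pair of order at most $d$. We remove the restriction on the poles and determine the query cost.

If each query uses one pole, every rational function of degree $n$ bounded by one on $\R$ is reached exactly with one ancilla and $n$ queries, and no exact circuit uses fewer. Suppose instead that a register may select among arbitrary nonreal poles in superposition, as in a linear combination of resolvents. Then $O(\log n)$ queries suffice, with no subnormalization, for every error $\eps>0$. This count depends neither on $\eps$ nor on the poles, and it is optimal in the worst case for every list of poles. For an arbitrary $f$ bounded by one, the number of these multiplexed queries has the order of the logarithm of the rational approximate degree, up to a factor two in the error and an additive term $O(\log(1/\eps))$.

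These are query counts, not gate counts. When only a block encoding of $A$ is available, we bound the cost in terms of the peak of the accuracy density, with no hidden logarithms. This bound is optimal in the worst case for small errors and poles of modulus at most half the normalization.
\end{abstract}

\section{Introduction}

Let $A\in\C^{N\times N}$ be Hermitian and let $f$ be a scalar function. A quantum algorithm for $f(A)b$ assembles a circuit that has $f(A)$ as a block, out of calls to a unitary that carries $A$. The choice of this unitary decides which functions can be obtained and at what price. Del Corso~\cite{DC26} proposed the Cayley transform
\[
\Cay_{\sigma,\gamma}(A)=(A-\sigma I-i\gamma I)(A-\sigma I+i\gamma I)^{-1},
\qquad \sigma\in\R,\ \gamma>0,
\]
processed by generalized quantum signal processing (GQSP)~\cite{MW24}. By \cite[Theorem~3.1 and Corollary~3.3]{DC26}, one ancilla and $2d$ queries reach the functions $p(\lambda)/((\lambda-\sigma)^2+\gamma^2)^d$, $\deg p\le 2d$, that are bounded by one on $\R$. This leaves two questions.
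\begin{itemize}
\item \emph{The class.} Good rational approximants usually have many distinct poles. GQSP on a product of Cayley transforms allows these poles, but not a free numerator. Section~8 of~\cite{DC26} asks whether the full class with $m$ conjugate pairs can be reached without the $\lceil\log_2m\rceil$ extra ancillas of a linear combination, at a query cost proportional to the degree.
\item \emph{The cost.} The construction spends one query per unit of degree. Since the oracle has two free parameters, which may change during the computation, it is not clear that so many are needed.
\end{itemize}

\subsection{Contributions}

For the class, we let the pole change from one query to the next. One ancilla then reaches every rational function bounded by one on $\R$, with one query per pole, and further ancillas add nothing (Theorem~\ref{thm:class}). This answers the question of~\cite{DC26}.

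Our main result concerns the cost. Suppose that $(\sigma,\gamma)$ can be read from a quantum register, with no restriction on its values; we call such a query \emph{multiplexed}. Then every rational function of degree $n$ bounded by one on $\R$ is block-encoded to error $\eps$, with no subnormalization, by
\[
O(\log n)\ \text{queries and}\ O(\log(n/\eps))\ \text{ancillas}
\]
(Theorem~\ref{thm:log}). The constants are absolute. In particular, with this stronger oracle the $2d$ queries of~\cite{DC26} become $O(\log d)$, and higher accuracy costs no further query. Conversely, whatever $T$ multiplexed queries compute is within $\delta$ of a rational function of degree polynomial in $2^T/\delta$. The two facts characterize the query complexity of every $f$, up to the slack stated in Theorem~\ref{thm:char}. For example, the sign function with gap $1/\kappa$ takes $\Theta(\log\log\kappa)$ multiplexed queries at every error in $(0,1/2]$, whereas GQSP on one Cayley transform takes $\Omega(\sqrt\kappa)$.

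Finally we turn to the realization from an $\alpha$-block-encoding of $A$. Theorem~6.2 of~\cite{DC26} gives $\widetilde O(d(\alpha+|\sigma|+\gamma)/\gamma)$ queries. For $\gamma\le\alpha$ we obtain $O((\alpha/\gamma)(d+\log(1/\eps)))$, as a special case of a bound for arbitrary poles. We prove a matching worst-case lower bound when the poles have modulus at most $\alpha/2$ and $\eps\le1/100$ (Theorem~\ref{thm:cost}). So, as in~\cite{DC26}, a saving in Cayley queries becomes a saving in gates only if the oracle has a cheap realization of its own.

\subsection{Relation to prior work}

The algebra behind Theorem~\ref{thm:class} is classical. It is Potapov's factorization of lossless rational matrices~\cite{Pot55}, whose polynomial case underlies signal processing~\cite{Haah19,MW24}. Low~\cite[Lemma~5.7]{Low26} used this factorization to implement a particular rational approximant of the reciprocal by rank-one Cayley sections. Our addition here is only the general statement, with its exact count and its converse.

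The methods closest to Theorem~\ref{thm:log} are linear combinations of resolvents~\cite{TAWL21,TOSU21,SVCKV24,WL26}, in which the shift is also selected by a register. They make one multiplexed call and are subnormalized by the $\ell_1$ norm of the coefficients. That norm is $\Omega(n)$ in the worst case (Remark~\ref{rem:sharp}), so amplifying it away takes a linear number of calls. The transducer-based method of~\cite{ADSZZ26} also has a cost linear in that norm. Theorem~\ref{thm:log} is thus an exponential improvement with the same kind of oracle. Theorem~\ref{thm:char} is a counterpart of the work of Montanaro and Shao~\cite{MS24}, who relate sparse-access query complexity to the polynomial approximate degree.

Several of our tools are borrowed. Writing a function as an area integral of resolvents is the Dyn'kin--Helffer--Sj\"ostrand formula~\cite{HS89}, and superpositions of M\"obius maps are studied in~\cite{AFP85}. Lemma~\ref{lem:ext} follows Dyn'kin's approach~\cite{Dyn97} to inequalities of Peller type~\cite{Pel03}. Bisection of the spectrum is common in classical and quantum eigenvalue algorithms~\cite{NF16,LT20}; here we bisect the measure in the integral formula, with overlapping cuts that need no spectral gap. Lemma~\ref{lem:pairs} is a lower bound of ordered-search type~\cite{Amb99,HNS02}. Its proof uses a multiplicative potential, in the spirit of~\cite{Spa08}, and a discrete form of the fact that functions of bounded variation multiply Sobolev spaces of order below $1/2$ (see~\cite{Str67}). The peak density of Theorem~\ref{thm:cost} appears in Bernstein inequalities for rational functions~\cite{BE96}, and upper bounds of the same shape, a group delay plus a logarithmic term, occur in~\cite[Theorem~1.1]{Low26}.

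\section{Preliminary results and notation}\label{sec:notation}

We write $\Lambda(A)$ for the spectrum and $\norm{\cdot}$ for the Euclidean or spectral norm. All implied constants are absolute. We label a Cayley factor by its pole,
\[
z_w(\lambda)=\frac{\lambda-\bar w}{\lambda-w}\quad(w\in\C\setminus\R),\qquad z_\infty\equiv1 .
\]
For $w=\sigma-i\gamma$ we have $z_w(A)=\Cay_{\sigma,\gamma}(A)$ and $z_{\bar w}(A)=\Cay_{\sigma,\gamma}(A)^{-1}$. For real $\lambda,x,y$,
\begin{equation}\label{eq:basic}
z_w(\lambda)-1=\frac{2i\Im w}{\lambda-w},\qquad
|z_w(x)-z_w(y)|=\frac{2|\Im w|\,|x-y|}{|x-w|\,|y-w|}.
\end{equation}
The function $|z_w'(\lambda)|=2|\Im w|/|\lambda-w|^2$ is the \emph{accuracy density} of~\cite{DC26}, and its integral over $\R$ is $2\pi$. Since $z_w$ preserves cross ratios and chords of the unit circle have length at most $2$, for real $x\ne x'$ and $y\ne y'$ we have
\begin{equation}\label{eq:cross}
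|z_w(x)-z_w(y)|\;|z_w(x')-z_w(y')|\le4\,\frac{|x-y|\,|x'-y'|}{|x-x'|\,|y-y'|}.
\end{equation}

\noindent\textbf{Rational functions.} The degree of $p/q$ in lowest terms is $\max\{\deg p,\deg q\}$. For a list $\bw=(w_1,\dots,w_n)$ of nonreal points, repetitions allowed, put $q(\lambda)=\prod_j(\lambda-w_j)$ and
\[
\Rat(\bw)=\{\,p/q:\ \deg p\le n,\ |p/q|\le1\text{ on }\R\,\}.
\]
Every rational function of degree $n$ bounded by one on $\R$ belongs to such a class. Throughout, $S\subseteq\R$ and $f:S\to\C$ satisfies $|f|\le1$. The \emph{rational approximate degree} $\rho_\eps(f)$ is the least degree of a rational $r$ with $|r|\le1$ on $\R$ and $|f-r|\le\eps$ on $S$. It is infinite if there is no such $r$.

\begin{definition}\label{def:query}
A \emph{multiplexed query} is a unitary $\sum_j\Pi_j\otimes z_{w_j}(A)$, where the $\Pi_j$ are orthogonal projectors on the ancillas with sum $I$, and $w_j\in(\C\setminus\R)\cup\{\infty\}$. It is a \emph{single-pole query} if all finite $w_j$ coincide. A circuit $V$ alternates queries with fixed unitaries; neither these unitaries nor the $\Pi_j,w_j$ depend on $A$. It \emph{computes $f$ with error $\eps$} if
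\[
\norm{(\bra0\otimes I)V(\ket0\otimes I)-f(A)}\le\eps\qquad\text{whenever }\Lambda(A)\subseteq S .
\]
The least numbers of single-pole and of multiplexed queries that achieve this are $\Qs_\eps(f)$ and $\Qm_\eps(f)$.
\end{definition}

The inverse of a query is a query. Moreover, several circuits with $T$ multiplexed queries each, controlled on different values of a register, form one circuit with $T$ multiplexed queries.

In our constructions the fixed unitaries act on the ancillas alone. On the eigenspace of $\lambda$ the circuit then acts as a unitary $V(\lambda)$ on the ancillas, and it is enough to analyze $V(\lambda)$ for each real $\lambda$. In our lower bounds the fixed unitaries are arbitrary. There we take $A=\lambda I$, fix a unit vector $\psi_0=\ket0\otimes b$, and call $g(\lambda)=\psi_0^*V\psi_0$ an \emph{amplitude} of the circuit. It is rational and bounded by one on $\R$. If the circuit computes $f$ with error $\eps$, then $|f-g|\le\eps$ on $S$.

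\section{The class reachable with single-pole queries}\label{sec:class}

Let $\Gamma_w=\ket0\bra0\otimes z_w(A)+\ket1\bra1\otimes I$.

\begin{theorem}\label{thm:class}
For every $r\in\Rat(\bw)$ there are one-qubit unitaries $R_0,\dots,R_n$ such that, for every Hermitian $A$,
\[
(\bra0\otimes I)\,R_n\Gamma_{w_n}R_{n-1}\cdots R_1\Gamma_{w_1}R_0\,(\ket0\otimes I)=r(A).
\]
Conversely, every amplitude of a circuit whose queries are single-pole queries at $w_1,\dots,w_n$ lies in $\Rat(\bw)$, whatever the number of ancillas. Hence $\Qs_\eps(f)=\rho_\eps(f)$ for all $f$ and $\eps\ge0$.
\end{theorem}

\begin{proof}
Write $r=p/q$. On $\R$ the function $|q|^2-|p|^2$ is a nonnegative polynomial of degree at most $2n$, so it equals $|s|^2$ for a polynomial $s$ of degree at most $n$. With $u=(p,s)^T$ we have
\begin{equation}\label{eq:complete}
\norm{u(\lambda)}=|q(\lambda)|\quad(\lambda\in\R),\qquad\deg u\le n .
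\end{equation}
We show by induction that, for every polynomial vector $u$ satisfying~\eqref{eq:complete}, $u/q$ is the first column of a product $R_n\diag(z_{w_n},1)\cdots\diag(z_{w_1},1)R_0$. For $n=0$ it is a constant unit vector.

Let $n\ge1$. The polynomial identity $u(\bar\lambda)^*u(\lambda)=\overline{q(\bar\lambda)}\,q(\lambda)$ holds on $\R$, hence on $\C$. At $\lambda=w_n$ it says that $u(w_n)$ and $u(\bar w_n)$ are orthogonal. So there is a unitary $R_n$ such that $R_n^*u(w_n)$ is a multiple of $\ket0$ and $R_n^*u(\bar w_n)$ is a multiple of $\ket1$; this includes the cases where either vector is zero. Then
\[
R_n^*u=\begin{pmatrix}(\lambda-\bar w_n)\,\tilde p\\ (\lambda-w_n)\,\tilde s\end{pmatrix},
\qquad
\frac uq=R_n\begin{pmatrix}z_{w_n}&0\\0&1\end{pmatrix}\frac{\tilde u}{\tilde q},
\]
where $\tilde u=(\tilde p,\tilde s)^T$ has degree at most $n-1$ and $\tilde q=q/(\lambda-w_n)$. Both matrices are unitary on $\R$, so $\norm{\tilde u}=|\tilde q|$ there and the induction hypothesis applies.

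For the converse, at $A=\lambda I$ a single-pole query at $w$ is a matrix polynomial of degree at most one divided by $\lambda-w$. An amplitude is therefore $p/q$ with $\deg p\le n$, and it is bounded by one.
\end{proof}

Taking $d$ copies of each of $\sigma\pm i\gamma$ gives the class of~\cite[Theorem~3.1]{DC26}. The obstruction in \cite[Section~4]{DC26} concerns GQSP on one fixed unitary. It does not apply here, because rotations are placed between the different factors.

\section{Logarithmic cost with multiplexed queries}\label{sec:log}

\begin{theorem}\label{thm:log}
Let $r$ be a rational function of degree $n$ with $|r|\le1$ on $\R$, and let $\eps\in(0,1/2]$. There is a circuit that computes $r$ on $S=\R$ with error $\eps$, using $O(\log(n+2))$ multiplexed queries and $O(\log((n+2)/\eps))$ ancillas.
\end{theorem}

The plan is as follows. We write the target as a superposition of Cayley factors of total weight $O(n)$. A direct linear combination has a cost proportional to this weight. With $O(1)$ queries, however, we can localize the eigenvalue so that half of the weight becomes irrelevant. After $O(\log n)$ such steps the direct method is cheap.

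\subsection{Extensions to the plane and their mass}

Let $G$ be a scalar or vector function of class $C^1$ on $\C$ that has a limit at infinity. With $w=x+iy$ and $\bar\partial=(\partial_x+i\partial_y)/2$, put
\[
d\mu_G=\frac{\norm{\bar\partial G(w)}}{2\pi|y|}\,dx\,dy,\qquad \mass(G)=\mu_G(\C).
\]
The mass does not change when $G(w)$ is replaced by $G((w-\sigma)/\gamma)$ with $\sigma\in\R$, $\gamma>0$. For a scalar $\Psi$ of the same kind, the product rule gives
\begin{equation}\label{eq:leibniz}
\mass(\Psi G)\le\int|\Psi|\,d\mu_G+\sup_{\C}\norm G\cdot\mass(\Psi).
\end{equation}
We call $G$ \emph{admissible} if it takes values in $\C^4$, has finite mass, and satisfies $\norm G\le4$ on $\C$. Shorter vectors are padded with zeros. A circuit \emph{prepares $G$ with error $\delta$} if its fixed unitaries act on the ancillas alone and
\[
\norm{V(\lambda)\ket0-\ket0\otimes G(\lambda)}\le\delta
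\qquad\text{for every real $\lambda$ with }\norm{G(\lambda)}=1 .
\]
Here $G(\lambda)$ occupies two of the ancillas, and the others return to $\ket0$. Such a circuit computes the first component of $G$, with error $\delta$, on the set of these $\lambda$.

\begin{lemma}\label{lem:ext}
For every $r\in\Rat(w_1,\dots,w_n)$ there is an admissible $G$ with $\mass(G)\le4n$ such that, for all real $\lambda$, $G(\lambda)$ is a unit vector with first component $r(\lambda)$.
\end{lemma}

\begin{proof}
Let $v=u/q$, with $u$ as in~\eqref{eq:complete}. In each of the two half-planes, let $B$ be the product of the factors $1/z_{w_j}$ over the poles $w_j$ in that half-plane. There $|B|\le1$ and $Bv$ is bounded and holomorphic, so $\norm{Bv}\le1$ by the maximum principle. Put
\[
G=\bigl(1-(1-|B|^2)^2\bigr)v=\bar B\,(2-|B|^2)\,Bv .
\]
The second expression shows that $G$ is smooth off $\R$ and that $\norm G\le2$. In the first, $(1-|B|^2)^2$ vanishes to second order on $\R$ from both sides. Hence $G$ is $C^1$ on $\C$ and equals $v$ on $\R$. It tends to $v(\infty)$ at infinity. Moreover $\bar\partial G=2(1-|B|^2)\overline{B'}\,Bv$, so $\norm{\bar\partial G}\le4(1-|B|)|B'|$.

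Suppose that $n_+$ poles lie in the upper half-plane. There $B$ covers the unit disc $n_+$ times, so $\iint_{y>0}|B'|^2=\pi n_+$. Since $1-|B(x+iy)|\le\int_0^y|B'(x+it)|\,dt$, Hardy's inequality on each vertical line gives $\iint_{y>0}(1-|B|)^2y^{-2}\le4\pi n_+$. By the Cauchy--Schwarz inequality,
\[
\mu_G(\{y>0\})\le\frac4{2\pi}\sqrt{4\pi n_+}\sqrt{\pi n_+}=4n_+ .
\]
The lower half-plane is treated in the same way.
\end{proof}

\subsection{Preparation at a cost linear in the mass}

\begin{lemma}\label{lem:direct}
Let $G$ be admissible with $\mass(G)\le M$, and let $\delta\in(0,1/2]$. Then $G$ is prepared with error $\delta$ by $O(1+M)$ multiplexed queries on $O(\log((2+M)/\delta))$ ancillas. The number of queries depends only on $M$.
\end{lemma}

\begin{proof}
(i) \emph{An average of Cayley factors.} Apply the Cauchy--Pompeiu formula on discs of growing radius. Together with~\eqref{eq:basic} it gives, for real $\lambda$,
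\[
G(\lambda)=G(\infty)+\frac1\pi\iint\frac{\bar\partial G(w)}{\lambda-w}\,dx\,dy
=G(\infty)+\int e(w)\bigl(z_w(\lambda)-1\bigr)\,d\mu_G(w),
\]
where $e(w)$ is a unit vector independent of $\lambda$. The integrals converge absolutely because $|\lambda-w|\ge|y|$. Thus $G=c+\int e\,z_w\,d\mu_G$ on $\R$, with $\norm c\le4+M$. Let $\beta\ge4+2M$. Draw a finite $w$ according to $\mu_G/\beta$ and set $\xi=e(w)$; with the remaining probability set $w=\infty$ and $\xi=c/(\beta-\mass(G))$. Then
\[
\norm\xi\le1,\qquad \mathbb E\,[\xi z_w(\lambda)]=G(\lambda)/\beta\quad(\lambda\in\R).
\]

(ii) \emph{One query.} Let $0<\eta\le1/20$ and $\varphi_w(\lambda)=\int_{-\infty}^\lambda|z_w'|\in[0,2\pi]$. The mean $\mathbb E\varphi_w$ is continuous and nondecreasing on $[-\infty,\infty]$. Choose $O(1/\eta)$ nodes, including $\pm\infty$, so that it grows by at most $\eta$ between consecutive nodes. Take $J=O(\eta^{-3})$ independent samples $(\xi_j,w_j)$, with $J$ a power of two. By Chebyshev's inequality and a union bound, with positive probability the sample means of $\xi z_w$ and of $\varphi_w$ are within $\eta$ of their expectations at all nodes. Fix such a sample. Between consecutive nodes, $\mathbb E[\xi z_w]$ varies by at most $\eta$ and its sample mean by at most $3\eta$. Hence
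\[
\widehat G=\frac1J\sum_j\xi_jz_{w_j}\qquad\text{satisfies}\qquad\norm{\widehat G-G/\beta}\le5\eta\ \text{ on }\R .
\]
On a label register, a flag qubit and two output qubits, create the state
\[
J^{-1/2}\sum_j\ket j\otimes\Bigl(\ket0\otimes\xi_j+\sqrt{1-\norm{\xi_j}^2}\,\ket1\otimes\ket{00}\Bigr).
\]
Apply the query $\sum_j\ket j\bra j\otimes z_{w_j}(A)$, and then Hadamard gates on the label. Call this circuit $W$ and put $\psi=W(\lambda)\ket0$. If $\Pi$ projects the label and the flag on zero, then $\Pi\psi=\ket0\otimes\widehat G(\lambda)$.

(iii) \emph{Amplification.} Take $\beta=1/\sin(\pi/(4k+2))$, where $k\ge0$ is the least integer for which $\beta\ge4+2M$. Then $k=O(1+M)$. The state
\[
\bigl[(2\psi\psi^*-I)(I-2\Pi)\bigr]^k\psi
\]
is produced with $2k+1$ queries, because $2\psi\psi^*-I=W(\lambda)(2\ket0\bra0-I)W(\lambda)^*$. Let $\norm{G(\lambda)}=1$. Both $1/\beta$ and $\norm{\Pi\psi}$ are at most $1/2$. Rescaling $(I-\Pi)\psi$ therefore gives a unit vector $\psi'$ with $\Pi\psi'=\ket0\otimes G(\lambda)/\beta$ and $\norm{\psi-\psi'}\le10\eta$. With $\psi'$ in place of $\psi$, each factor is a plane rotation by the angle $\pi/(2k+1)$, as in~\cite{BHMT02}, and the final state is exactly $\ket0\otimes G(\lambda)$. Returning to $\psi$ changes that state by at most $(40k+10)\eta$. We choose $\eta=\delta/(40k+10)$. The number of ancillas is $\log_2J+3$.
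\end{proof}

The accuracy enters only through $J$, the number of poles offered to one query. This is why it does not affect the query count.

\subsection{Halving the mass with the two parameters}

Consider the four regions
\[
H_0=\{|w|>1\},\quad H_1=\{\Re w<0\},\quad H_2=\{|w|<1\},\quad H_3=\{\Re w>0\}.
\]

\begin{lemma}\label{lem:cutoff}
There are an admissible $h=(h_0,\dots,h_3)$ and smooth scalar functions $\Phi_0,\dots,\Phi_3$, with limits at infinity and of finite mass, such that:
\begin{enumerate}
\item $\norm{h(\lambda)}=1$ on $\R$, and $\Phi_k(\lambda)=1$ at every real $\lambda$ with $h_k(\lambda)\ne0$;
\item the support of $\Phi_k$ lies in $H_k$, and $|\Phi_k|\le1$ and $|1-\Phi_k|\le1$ on $\C$;
\item $\Phi_2=1$ on $[-1/2,1/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinate $\zeta=\theta+i\tau$ defined by $e^{i\zeta}=(w-i)/(w+i)$, that is, $w=-\cot(\zeta/2)$. The extended real line becomes $\tau=0$, and $|dw|/|\Im w|=|d\zeta|/|\sinh\tau|$. Since $e^{i\zeta}=(|w|^2-1-2i\Re w)/|w+i|^2$, the region $H_k$ becomes $|\theta-k\pi/2|<\pi/2$. Angles are taken modulo $2\pi$.

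Fix a smooth $\chi:\R\to[0,1]$, equal to one near $0$ and supported in $[-\tau_0,\tau_0]$. Extend a smooth $2\pi$-periodic function $\phi$ by
\[
\widetilde\phi(\theta+i\tau)=\chi(\tau)\bigl(\phi(\theta)+i\tau\phi'(\theta)\bigr).
\]
As a function of $w$ this is smooth on the Riemann sphere. Near $\tau=0$ we have $\bar\partial_\zeta\widetilde\phi=i\tau\phi''/2$, so its mass $(2\pi)^{-1}\iint|\bar\partial_\zeta\widetilde\phi|\,|\sinh\tau|^{-1}d\theta\,d\tau$ is finite.

The four arcs $|\theta-k\pi/2|<\pi/3$ cover the circle. Choose smooth real $\alpha_k$ that vanish outside these arcs and satisfy $\sum_k\alpha_k^2=1$. Choose smooth $\phi_k$ with values in $[0,1]$, equal to one for $|\theta-k\pi/2|\le\pi/3$ and to zero for $|\theta-k\pi/2|\ge2\pi/5$. Put $h_k=\widetilde\alpha_k$ and $\Phi_k=\widetilde\phi_k$. Item~1 and the support condition are immediate. Item~3 follows from $\tan(\pi/6)>1/2$, and $\norm h\le4$ for small $\tau_0$.

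A nonnegative smooth periodic function satisfies $(\phi')^2\le2\phi\sup|\phi''|$, by Taylor's formula. Apply this to $\phi_k$ and to $1-\phi_k$. For small $\tau_0$ and $|\tau|\le\tau_0$ we get $(\tau\phi_k')^2\le\min\{\phi_k,1-\phi_k\}$. Therefore
\[
|\phi_k+i\tau\phi_k'|^2\le\phi_k^2+1-\phi_k\le1,\qquad
|1-\phi_k-i\tau\phi_k'|^2\le(1-\phi_k)^2+\phi_k\le1 .
\]
The set $\{t\in\C:|t|\le1,\ |1-t|\le1\}$ is convex and contains $0$, so both bounds survive multiplication by $\chi$.
\end{proof}

We fix these functions and let $c_0$ be the largest of their masses.

\begin{proposition}\label{prop:bisect}
Let $G$ be admissible with $\mass(G)\le M$, and let $\eps\in(0,1/2]$. Then $G$ is prepared with error $\eps$ by $O(\log(2+M))$ multiplexed queries on $O(\log((2+M)/\eps))$ ancillas.
\end{proposition}

\begin{proof}
Let $L=\lceil\log_2(2+M)\rceil$. To each word $\omega$ of length at most $L$ over $\{0,1,2,3\}$ we attach a set $\Omega_\omega$ and two functions $\Psi_\omega$, $a_\omega$. For the empty word they are $\C$, $1$ and $1$.

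The restriction of $\mu_G$ to $\Omega_\omega$ is finite and absolutely continuous. So we can choose $\sigma_\omega\in\R$ such that the line $\Re w=\sigma_\omega$ halves it, and then $\gamma_\omega>0$ such that the circle $|w-\sigma_\omega|=\gamma_\omega$ halves it. For $k=0,\dots,3$ put
\[
\Omega_{\omega k}=\Omega_\omega\cap(\sigma_\omega+\gamma_\omega H_k),\quad
\Psi_{\omega k}=\Psi_\omega\,\Phi_k\Bigl(\frac{\cdot-\sigma_\omega}{\gamma_\omega}\Bigr),\quad
a_{\omega k}=a_\omega\,h_k\Bigl(\frac{\cdot-\sigma_\omega}{\gamma_\omega}\Bigr).
\]
Each of the four sets $\Omega_{\omega k}$ carries half the measure of $\Omega_\omega$. Now let $|\omega|=L$, so that $\mu_G(\Omega_\omega)\le1$. The function $\Psi_\omega$ vanishes outside $\Omega_\omega$. It is a product of $L$ factors, each bounded by one and of mass at most $c_0$. By~\eqref{eq:leibniz}, $\mass(\Psi_\omega)\le c_0L$, and $\Psi_\omega G$ is admissible with
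\begin{equation}\label{eq:leaf}
\mass(\Psi_\omega G)\le1+4c_0L .
\end{equation}
Item~1 of Lemma~\ref{lem:cutoff} gives, for real $\lambda$,
\begin{equation}\label{eq:agree}
a_\omega(\lambda)\ne0\quad\Longrightarrow\quad\Psi_\omega(\lambda)G(\lambda)=G(\lambda).
\end{equation}

The circuit has a word register of $2L$ qubits, an output register of two qubits, and one work register shared by all uses of Lemma~\ref{lem:direct}. Each use has error $\delta=\eps/(2L+1)$. Fix a real $\lambda$ with $\norm{G(\lambda)}=1$.

(i) Write the word one letter at a time. Controlled on the prefix $\omega$ already written, prepare $h((\cdot-\sigma_\omega)/\gamma_\omega)$ in the next two qubits. These functions have mass at most $c_0$, and different prefixes share their queries, so one letter costs $O(1)$ queries. Different prefixes are orthogonal, so one letter adds at most $\delta$ to the error. After $L$ letters the state is within $L\delta$ of the unit vector $\sum_{|\omega|=L}a_\omega(\lambda)\ket\omega$, with the other registers in $\ket0$.

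(ii) Controlled on $\omega$, prepare $\Psi_\omega G$ in the output register. By~\eqref{eq:leaf} this costs $O(L)$ queries. By~\eqref{eq:agree}, every word with nonzero coefficient has the same target, the unit vector $G(\lambda)$. The state is now within $(L+1)\delta$ of the product $\bigl(\sum_\omega a_\omega(\lambda)\ket\omega\bigr)\otimes G(\lambda)$, with the work register in $\ket0$.

(iii) Apply the inverse of stage~(i), which does not touch the output register. The result is within $(2L+1)\delta=\eps$ of $\ket0\otimes G(\lambda)$.

In total there are $O(L)$ queries and $2L+O(\log(L/\eps))$ ancillas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Apply Proposition~\ref{prop:bisect}, with $M=4n$, to the function $G$ of Lemma~\ref{lem:ext}.
\end{proof}

\section{The class reachable with multiplexed queries}\label{sec:lower}

A multiplexed query may involve any number of poles, so the degree of an amplitude is not bounded in terms of the number of queries. We show that its approximate degree is. The first step limits the number of pairs of points that a circuit can tell apart.

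\begin{lemma}\label{lem:pairs}
Let $g$ be an amplitude of a circuit with $T$ multiplexed queries. Let $(x_k,y_k)$, $k=1,\dots,m$, be pairs of real numbers such that $|g(x_k)-g(y_k)|\ge\delta>0$ and
\begin{equation}\label{eq:sparse}
\sum_{k=1}^m|z_w(x_k)-z_w(y_k)|\le16\qquad\text{for every }w\in\C\setminus\R .
\end{equation}
Then $m<32K^T\delta^{-4}$, where $K=55^4$.
\end{lemma}

\begin{proof}
Keep $2^L>m/2$ of the pairs, ordered so that $x_1\le x_2\le\cdots$. We evaluate all functions along the sequence $x_1,y_1,x_2,y_2,\dots$ of length $2^{L+1}$. By~\eqref{eq:sparse} and the triangle inequality, each $z_w$ becomes a unimodular sequence $z$ with
\[
\sum_i|z(i+1)-z(i)|\le2\pi+32<40 .
\]
For a sequence $u$ of vectors, let $\norm u_2^2$ be the mean of $\norm{u(i)}^2$. For $0\le\ell\le L$, split the indices into $2^\ell$ consecutive blocks of equal length, and let $E_\ell$ replace $u$ by its average on each block. Put
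\[
e_\ell(u)=\norm{u-E_\ell u}_2,\qquad
\norm u_*^2=\norm u_2^2+\sum_{\ell=0}^L2^{\ell/2}e_\ell(u)^2 .
\]
We claim that $\norm{zu}_*\le55\norm u_*$.

The difference $E_{j+1}u-E_ju$ has constant norm on each block of level $j$. Such a block contains a fraction $2^{-j}$ of the indices, and $\norm{E_{j+1}u-E_ju}_2\le e_j(u)$. So the difference is at most $2^{j/2}e_j(u)$ at every index, and
\[
2^{-\ell/4}\norm{E_\ell u(i)}\le2^{-\ell/4}\norm u_2+\sum_{j<\ell}2^{-(\ell-j)/4}\,2^{j/4}e_j(u).
\]
We have $\sum_{\ell\ge0}2^{-\ell/2}+(\sum_{k\ge1}2^{-k/4})^2<36$. Young's convolution inequality and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:hardy}
\sum_{\ell=0}^L2^{-\ell/2}\norm{E_\ell u(i)}^2\le36\norm u_*^2\qquad\text{for every }i .
\end{equation}
Let $z^{(\ell)}$ be equal, on each block of level $\ell$, to the first value of $z$ in that block. Then $z^{(\ell)}E_\ell u$ is constant on blocks, and $E_\ell$ is the orthogonal projector onto such sequences. Hence
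\[
e_\ell(zu)\le\norm{zu-z^{(\ell)}E_\ell u}_2\le e_\ell(u)+d_\ell,\qquad
d_\ell=\norm{(z-z^{(\ell)})E_\ell u}_2 .
\]
On a block, $|z-z^{(\ell)}|^2$ is at most twice the variation of $z$ there. Thus
\[
d_\ell^2\le2^{1-\ell}\sum_i|z(i+1)-z(i)|\,\norm{E_\ell u(i)}^2 .
\]
By~\eqref{eq:hardy}, $\sum_\ell2^{\ell/2}d_\ell^2\le2\cdot40\cdot36\,\norm u_*^2\le54^2\norm u_*^2$. Since $\norm{zu}_2=\norm u_2$, the claim follows.

Now let $u$ be the state of the circuit at $A=\lambda I$, with $\lambda$ running along the sequence. Initially $u$ is constant and $\norm u_*=1$. A fixed unitary preserves $\norm u_*$. The square of this norm is additive over the ranges of the projectors $\Pi_j$, so by the claim a query multiplies it by at most $55$. Since $g$ is a component of the final state, $\norm g_*\le55^T$. The blocks of level $L$ are the pairs, so $e_L(g)\ge\delta/2$. Therefore $2^{L/4}\delta/2\le55^T$, and $m<2^{L+1}\le32K^T\delta^{-4}$.
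\end{proof}

\begin{proposition}\label{prop:inverse}
Let $g$ be an amplitude of a circuit with $T$ multiplexed queries, let $\delta\in(0,1]$, and put $m=\lceil32K^T\delta^{-4}\rceil$. There is a rational $r$ of degree $O(m^5)$ with $|r|\le1$ and $|g-r|\le2\delta$ on $\R$.
\end{proposition}

\begin{proof}
Put $\eta=1/(16m^2)$. We first find a few Cayley factors whose values determine $g$ up to $\delta$. Having chosen $w_1,\dots,w_{k-1}$, consider the pairs $x<y$ with
\begin{equation}\label{eq:greedy}
|g(x)-g(y)|\ge\delta,\qquad|z_{w_j}(x)-z_{w_j}(y)|\le\eta\quad(j<k).
\end{equation}
If there is none, stop. Otherwise take a shortest one, $(x_k,y_k)$, and set
\[
\gamma_k=(y_k-x_k)/2,\qquad w_k=(x_k+y_k)/2+i\gamma_k .
\]
A shortest pair exists: $g$ is continuous with a limit at infinity, so the pairs in~\eqref{eq:greedy} of length at most a given bound form a compact set. The conditions accumulate, so $\gamma_1\le\gamma_2\le\cdots$.

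Suppose that $m$ pairs are chosen, and let $j<k$. By~\eqref{eq:basic} and~\eqref{eq:greedy},
\[
\frac{4\gamma_j\gamma_k}{|x_k-w_j|\,|y_k-w_j|}\le\eta .
\]
Both distances in the denominator are at least $3\gamma_j$. Indeed, if one were smaller, the other would be below $3\gamma_j+2\gamma_k\le5\gamma_k$, and the quotient would exceed $4/15$. Since $|x_j-w_j|=|y_j-w_j|=\sqrt2\,\gamma_j$, it follows that $|x_k-x_j|\ge|x_k-w_j|/2$ and $|y_k-y_j|\ge|y_k-w_j|/2$. Then~\eqref{eq:cross} gives, for every $w$,
\[
|z_w(x_j)-z_w(y_j)|\;|z_w(x_k)-z_w(y_k)|\le16\eta=m^{-2}.
\]
So at most one term in~\eqref{eq:sparse} exceeds $1/m$, and the sum is at most $3$. This contradicts Lemma~\ref{lem:pairs}.

The procedure therefore stops with fewer than $m$ poles. If it has chosen none, the constant $g(0)$ serves as $r$. Otherwise, the vector $Z=(z_{w_j})_j$ satisfies
\begin{equation}\label{eq:determine}
\norm{Z(x)-Z(y)}\le\eta\quad\Longrightarrow\quad|g(x)-g(y)|<\delta .
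\end{equation}
The curve $Z(\R)$ has length at most $2\pi m$. So there are $J=O(m/\eta)=O(m^3)$ real points $t_i$ such that each $Z(\lambda)$ is within $\eta/2$ of some $Z(t_i)$. In the manner of Shepard~\cite{She68}, put
\[
r=\frac{\sum_ig(t_i)F_i}{\sum_iF_i},\qquad
F_i(\lambda)=\bigl(\eta^2+\norm{Z(\lambda)-Z(t_i)}^2\bigr)^{-\nu},
\]
with $\nu$ a positive integer. Each $r(\lambda)$ is a convex combination of values of $g$, so $|r|\le1$. For each $\lambda$ some weight $F_i(\lambda)$ is at least $(5\eta^2/4)^{-\nu}$, while those with $\norm{Z(\lambda)-Z(t_i)}>\eta$ are at most $(2\eta^2)^{-\nu}$. By~\eqref{eq:determine}, $|g-r|\le\delta+2J(5/8)^\nu$. Since $1/\delta\le m$, this is at most $2\delta$ for some $\nu=O(\log m)$. Finally $\overline{z_w}=1/z_w$ on $\R$, so each $F_i$ is rational of degree at most $2m\nu$. Hence $r$ has degree at most $4Jm\nu=O(m^5)$.
\end{proof}

\begin{theorem}\label{thm:char}
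There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item For every $S\subseteq\R$, every $f:S\to\C$ with $|f|\le1$, and every $\eps\in(0,1/2]$,
\[
c\log\bigl(2+\rho_{2\eps}(f)\bigr)-C\log\frac1\eps\ \le\ \Qm_\eps(f)\ \le\ C\log\bigl(2+\rho_{\eps/2}(f)\bigr).
\]
\item For every list $\bw$ of $n\ge2$ poles, some $r\in\Rat(\bw)$ has $\Qm_{1/2}(r)\ge c\log n$ on $S=\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:log} with error $\eps/2$ to an approximant of degree $\rho_{\eps/2}(f)$. For the lower bound, apply Proposition~\ref{prop:inverse} with $\delta=\eps/2$ to an amplitude of an optimal circuit. This gives $\log(2+\rho_{2\eps}(f))=O(\Qm_\eps(f)+\log(1/\eps))$.

For item~2, one half-plane contains $n'\ge n/2$ of the poles. Let $r$ be the product of their Cayley factors. Its argument is monotone on $\R$ and changes by $2\pi n'$. So there are $n'$ disjoint intervals $[x_k,y_k]$ with $r(x_k)=-r(y_k)$. For disjoint intervals the sum in~\eqref{eq:sparse} is at most $2\pi$. Lemma~\ref{lem:pairs} with $\delta=1$ gives $n/2<32K^T$. Also $T\ge1$, since the amplitude is not constant.
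\end{proof}

\begin{remark}\label{rem:sharp}
Let $r$ be the function in the last proof.

(a) A combination $\sum_jc_jz_{w_j}$, with any poles, that is within $1/2$ of $r$ has total variation at least $n'$. Hence $\sum_j|c_j|\ge n/(4\pi)$, which bounds the subnormalization of a plain linear combination from below.

(b) A rational function within $1/2$ of $r$ has the same winding number on the extended real line, hence degree at least $n'$. With $a$ ancillas a query has at most $2^a$ poles, so an amplitude has degree at most $2^aT$. Thus $O(\log n)$ queries require $\log_2n-O(\log\log n)$ ancillas.

(c) The term $\log(1/\eps)$ in item~1 cannot be dropped. Let $\beta=4+8n$ and $f=z_{-i}^n/\beta$ on $\R$. By Lemma~\ref{lem:ext} and stages (i)--(ii) of Lemma~\ref{lem:direct}, one query computes $f$ with any positive error. For $\eps=1/(4\beta)$, the winding number gives $\rho_{2\eps}(f)\ge n$.
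\end{remark}

\section{Comparison with the earlier constructions}\label{sec:comparison}

Table~\ref{tab:comparison} collects the costs for rational functions. For two standard targets the multiplexed complexity can be determined uniformly in the error.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
method & poles & queries & subnormalization & error\\
\midrule
GQSP on one factor~\cite{DC26} & $\sigma\pm i\gamma$ & $n$ single-pole & none & $0$\\
linear combination & arbitrary & $1$ multiplexed & $\Omega(n)$, worst case & $\eps$\\
Theorem~\ref{thm:class} & arbitrary & $n$ single-pole & none & $0$\\
Theorem~\ref{thm:log} & arbitrary & $O(\log n)$ multiplexed & none & $\eps$\\
\bottomrule
\end{tabular}
\caption{Block encodings of a rational function of degree $n$ bounded by one on $\R$. The single-pole circuits use one ancilla; Theorem~\ref{thm:log} uses $O(\log(n/\eps))$.}
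\label{tab:comparison}
\end{table}

\begin{corollary}\label{cor:examples}
Let $\kappa,t\ge4$. Uniformly in $\eps\in(0,1/2]$,
\begin{align*}
\Qm_\eps(\sign\lambda)&=\Theta(\log\log\kappa)&&\text{on }S=[-1,-1/\kappa]\cup[1/\kappa,1],\\
\Qm_\eps(e^{-it\lambda})&=\Theta(\log t)&&\text{on }S=[-1,1].
\end{align*}
\end{corollary}

\begin{proof}
Suppose that $|f|=1$ on $S$, and that $f$ extends holomorphically, with $|f|\le2$, to a union of $m$ discs $|w-\sigma_j|<\gamma_j$ with real centres. Suppose also that the intervals $|\lambda-\sigma_j|\le\gamma_j/2$ cover $S$. Put
\[
G(w)=f(w)\Bigl(1-\prod_j\Bigl(1-\Phi_2\Bigl(\frac{w-\sigma_j}{\gamma_j}\Bigr)\Bigr)\Bigr),
\]
extended by zero. By Lemma~\ref{lem:cutoff} and the product rule, $G$ is admissible, equals $f$ on $S$, and has mass at most $2c_0m$. Proposition~\ref{prop:bisect} gives $O(\log(2+m))$ queries. For the sign function, extended as $\sign\Re w$, take centres $\pm2^{-j}$ and radii $2^{-j}$, for $0\le j\le\lceil\log_2\kappa\rceil$. For the exponential take $O(t)$ discs of radius $1/(2t)$.

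For the lower bounds, at least one query is needed, and we apply Lemma~\ref{lem:pairs} with $\delta=1$. For the exponential take the endpoints of $\lfloor2t/\pi\rfloor$ consecutive intervals of length $\pi/t$. For the sign function take the pairs $(-x,x)$ with $x=2^{-k}$, $0\le k\le\log_2\kappa$. Here $|z_w(x)-z_w(-x)|\le4|w|x/|x^2-w^2|$. The terms with $x\le|w|/2$ add up to at most $16/3$, and so do those with $x\ge2|w|$. At most two terms remain, each at most $2$. So~\eqref{eq:sparse} holds.
\end{proof}

By contrast, let one factor $z_w$ be processed by GQSP at degree $d$. Apply~\eqref{eq:cross} to the pairs $(1/\kappa,-1/\kappa)$ and $(-1,1)$. Whatever $w$ is, one of them is mapped to a chord of length at most $4/\sqrt\kappa$. Bernstein's inequality then forces $d\ge\sqrt\kappa/(2\pi)$ for the sign function, already at error $1/2$.

\section{The cost of realization from a block encoding}\label{sec:cost}

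We now assume only a unitary $U_A$ on $a\ge1$ ancillas whose leading block is exactly $A/\alpha$, and we count controlled calls to $U_A^{\pm1}$. For a nonempty list $\bw$ put
\[
\gamma=\min_j|\Im w_j|,\qquad D=\max_{\lambda\in\R}\sum_j|z_{w_j}'(\lambda)| .
\]
Thus $D$ is the peak of the total accuracy density.

We use three known results. First, a $2\pi$-periodic function, holomorphic and bounded by $M$ in the strip $|\Im\theta|<\tau$, is within $O(Me^{-k\tau})$ on $\R$ of a trigonometric polynomial of degree $k$, with an absolute constant~\cite[Chapter~V]{Akh56}. Second, with one more ancilla and $O(1)$ calls to $U_A^{\pm1}$ one builds a unitary $W$ such that $W^j$ has the Chebyshev polynomial $T_{|j|}(A/\alpha)$ as its leading block, for every integer $j$~\cite{LC19}. Third, GQSP block-encodes $P(W)$, for any Laurent polynomial $P$ of degree $k$ bounded by one on the unit circle, with one more ancilla and $2k$ controlled calls to $W^{\pm1}$~\cite{MW24}.

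\begin{theorem}\label{thm:cost}
Let $\gamma\le\alpha$ and $\eps\in(0,1/2]$. For every $r\in\Rat(\bw)$ there is a $(1,a+2,\eps)$-block-encoding of $r(A)$ that uses
\[
O\Bigl(\alpha D+\frac\alpha\gamma\log\frac1\eps\Bigr)
\]
calls. If $|w_j|\le\alpha/2$ for all $j$ and $\eps\le1/100$, then for some $r\in\Rat(\bw)$ every circuit that achieves error $\eps$ for all $A$ and $U_A$ needs this order of calls, whatever the number of ancillas.
\end{theorem}

\begin{proof}
Rescale so that $\alpha=1$. For $\Im w_j>0$ and $0\le y\le\gamma/2$ we have $|x+iy-w_j|\ge|x-w_j|/2$, and so
\[
|z_{w_j}(x+iy)|^2=1+\frac{4y\Im w_j}{|x+iy-w_j|^2}\le1+8y\,|z_{w_j}'(x)| .
\]
The lower half-plane is symmetric. With $B$ as in Lemma~\ref{lem:ext} we have $|r|\le1/|B|$, hence $|r(x+iy)|\le e^{4|y|D}$ for $|y|\le\gamma/2$. If $|\Im\theta|<\gamma/4$ then $|\Im\cos\theta|<\gamma/2$, so $r(\cos\theta)$ is holomorphic and bounded by $e^{2\gamma D}$ in that strip. It is therefore within $\eps/2$ of a trigonometric polynomial of degree $O(D+\gamma^{-1}\log(1/\eps))$. Take the even part of this polynomial and divide by $1+\eps/2$. The result $P(e^{i\theta})=\sum_jc_je^{ij\theta}$, with $c_{-j}=c_j$, is bounded by one and within $\eps$ of $r(\cos\theta)$. GQSP on $W$ gives the block $\sum_jc_jT_{|j|}(A)$, which is within $\eps$ of $r(A)$.

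For the lower bound take $A=(\cos\theta)I$ and $U_A=\bigl(\begin{smallmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{smallmatrix}\bigr)\otimes I$. After $T$ calls, a diagonal entry of the block is a Laurent polynomial $P(e^{i\theta})$ of degree at most $T$. It is bounded by one and within $\eps$ of $r(\cos\theta)$. It suffices to give one function for each of the two terms.

(i) The poles in one of the half-planes have a total density with peak $D_1\ge D/2$, attained at some $x_0\in[-1/2,1/2]$. Let $r$ be the product of their Cayley factors. Each of these poles has $1/D_1\le|\Im w_j|/2\le1/4$. On $[x_0,x_0+1/D_1]$ we thus have $|x-w_j|\le\frac32|x_0-w_j|$, and the density lies between $4D_1/9$ and $D_1$. Across this interval the argument of $r$ changes by an amount between $4/9$ and $1$, so $r$ changes by more than $2/5$. The interval lies in $[-3/4,3/4]$, so its length in the variable $\theta$ is at most $2/D_1$. Bernstein's inequality gives $2/5-2\eps\le2T/D_1$, that is, $T=\Omega(D)$.

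(ii) Let $w$ be a pole with $|\Im w|=\gamma$, and let $r=z_w$. Write $w=(\zeta_0+\zeta_0^{-1})/2$ with $\zeta_0=e^{i\theta_0-\tau}$ and $\tau>0$. Then $|\cos\theta_0|\le|w|\le1/2$, so $\gamma=|\sin\theta_0|\sinh\tau\ge\tau/2$. In the closed unit disc, $r((\zeta+\zeta^{-1})/2)$ has only a simple pole at $\zeta_0$. By~\eqref{eq:basic} its residue has modulus $4\gamma|\zeta_0|^2/|1-\zeta_0^2|\ge2\gamma e^{-2\tau}$. The function
\[
\zeta^T\,\frac{\zeta-\zeta_0}{1-\bar\zeta_0\zeta}\,\Bigl(r\Bigl(\frac{\zeta+\zeta^{-1}}2\Bigr)-P(\zeta)\Bigr)
\]
is holomorphic in the disc and at most $\eps$ in modulus on the circle. Its value at $\zeta_0$ gives
\[
\eps\ge\frac{2\gamma\,e^{-\tau(T+2)}}{1-e^{-2\tau}}\ge\frac12\,e^{-2\gamma(T+2)} .
\]
Since $\gamma\le1/2$ and $\eps\le1/100$, this yields $T=\Omega(\gamma^{-1}\log(1/\eps))$.
\end{proof}

For $d$ copies of each of $\sigma\pm i\gamma$ we have $D=4d/\gamma$, and the cost is $O((\alpha/\gamma)(d+\log(1/\eps)))$. When the poles are spread out, the bound is much smaller than the cost of realizing the factors one by one. For example, $n$ poles of width $\gamma$ whose centres are at least $\gamma$ apart have $D=O(1/\gamma)$ for every $n$.

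\begin{remark}
In this realization multiplexing costs no additional calls. At a fixed degree, the GQSP circuits for different poles differ only in their rotations, which can be controlled on the label. A multiplexed query with all widths at least $\gamma$, where $\gamma\le\alpha$, is therefore block-encoded with error $\eps$ by $O((\alpha/\gamma)\log(1/\eps))$ calls. This is the same bound as for one Cayley transform of width $\gamma$.
\end{remark}

\section{Conclusions and open problems}

With unrestricted poles, the rational approximate degree governs the cost of Cayley access. It equals the number of single-pole queries, for which one ancilla is enough. Its logarithm gives the number of multiplexed queries, in the sense of Theorem~\ref{thm:char}.

The logarithmic bound concerns queries only. The circuit of Theorem~\ref{thm:log} has polynomially many branches in $n$, its poles are found by sampling, and their widths may be very small. We have not optimized the constants or counted the other gates. A first problem is to find structured matrices for which a multiplexed query has a short circuit at all the centres and widths that a given $f$ requires. A second is the trade-off between ancillas and queries. Remark~\ref{rem:sharp} shows that $a$ ancillas force $\Omega(n/2^a)$ queries in the worst case, and our two constructions cover only the ends of this range.

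\end{document}
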